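# Beyond Two-Point Sensing: The Minimax Variance of ES Gradient Estimation with Active Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the gradient of the Gaussian smoothing of a blackbox function can be estimated from $n$ queries when some directions carry more gradient energy than others. The variance theorem for the ASEBO algorithm treats one sampling scheme, two subspaces, a three times differentiable function and a very small smoothing parameter. We allow any smoothing parameter, any function with a square-integrable weak gradient, and any weights $w_1,\dots,w_d$ on the directions. Per unit of weighted energy, the minimax variance of unbiased estimators is, up to universal constants,
$$\frac1n\sum_{i=1}^d\frac1{w_i+\Lambda_n},$$
where $\Lambda_n$ is the $n$-th smallest value of $\sum_iw_ia_i^2$ over $a\in\mathbb Z^d$. The lower bound covers all adaptive and nonlinear estimators. We also find the minimax error when bias is allowed. For two subspaces we obtain an estimator that needs no knowledge of the energies and can improve on the oracle-tuned ASEBO bound by a power of $n$.

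## 1 Introduction

Let $F:\mathbb R^d\to\mathbb R$ be a function that is available only through costly evaluations. Evolution strategies (ES) optimize it by following estimates of the gradient of its Gaussian smoothing $F_\sigma$ [3]. With isotropic sensing directions, the variance of these estimates grows linearly in $d$. The gradients of $F$, however, often lie close to a low-dimensional *active subspace* [2].

Choromanski, Pacchiano, Parker-Holder and Tang [1] exploit this in their algorithm ASEBO. It senses in an active subspace with probability $p$, and in the orthogonal complement otherwise. Let $d_{\rm act},d_\perp$ be the dimensions of these spaces, and $s_{\rm act},s_\perp$ the squared lengths of the two components of $\nabla F(\theta)$. Their main result [1, Theorem 3.2] says that, for the best $p$, one antithetic pair of queries has variance within $\epsilon$ of
$$\Delta=\Big(\sqrt{(d_{\rm act}+2)s_{\rm act}}+\sqrt{(d_\perp+2)s_\perp}\Big)^2-\|\nabla F(\theta)\|^2. \tag{1}$$
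Thus $n$ queries give variance about $2\Delta/n$. The theorem needs a bounded third derivative and $\sigma=O(\sqrt{\epsilon/d^3})$. The best $p$ depends on the unknown gradient, and no lower bound is given.

Sensing along informative directions is also studied in [5, 6, 7]. Optimality has been established within particular families of estimators. Ma and Huang [8] find minimum-variance two-point perturbations with isotropic covariance in the limit $\sigma\to0$. Li et al. [9] find the best unbiased random low-rank projection for a given spectrum. For nonsmooth $L$-Lipschitz functions, Shamir's analysis of spherical smoothing [4] gives variance $O(dL^2/n)$. The lower bounds of Duchi et al. [11] draw a new random function in each round, so they do not cover repeated queries to a single function.

In this paper we optimize over all estimators. We remove the smoothness and small-$\sigma$ assumptions behind (1), lower its constants, improve its dependence on $n$, and prove a matching lower bound. All constants are independent of the dimension, the weights and the budget. We know of no earlier characterization with this uniformity, even for equal weights.

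**Gradient sensing versus numerical integration:** The vector $\nabla F_\sigma(\theta)$ is a Gaussian integral, and we borrow several ideas from that field.

- Rates faster than Monte Carlo in fixed dimension go back to Bakhvalov [12]; see [13] for the univariate Gaussian case.
- Krieg [14] uses randomized approximations as control variates. We fit ours by a theorem of Dolbeault and Cohen [16].
- Cutting Gaussian space into unit cells with decreasing budgets follows Dũng and Nguyen [15].
- Our rank argument is a vector-valued form of Vybíral's Schur product inequality [18, 19], used for deterministic quadrature in [20].

The new steps are a weighted approximation bound with no dependence on $d$ or $w$ (Lemma 6.3), and a random function on which one query yields at most one unit of information about all gradient coordinates together (Lemmas 6.5 and 6.6).

## 2 Gradient Sensing by Regression and Reflection

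Our estimator treats two groups of coordinates differently. For the important ones it fits a model of $F$ and corrects the model's gradient by importance sampling. For the others it uses pairs of queries that differ in one coordinate.

### 2.1 Preliminaries

Fix $\theta\in\mathbb R^d$, any $\sigma>0$, and an orthonormal basis, such as the PCA basis maintained by ASEBO. We work in this basis. Let $\gamma=\mathcal N(0,\mathbf I_d)$ and $f(x)=F(\theta+\sigma x)/\sigma$. The target is
$$m(f):=\mathbb E_\gamma[xf(x)]=\nabla F_\sigma(\theta).$$
For a set $A$ of indices, $x_A$ denotes the projection of $x$ onto those coordinates.

Fix weights $0<w_1\le\dots\le w_d$, where a small weight marks an important direction. Write
$$\|a\|_w^2=\sum_iw_ia_i^2,\qquad \nu(\Lambda)=\#\{a\in\mathbb Z^d:\|a\|_w^2\le\Lambda\},\qquad \Lambda_n=\min\{\Lambda\ge 0:\nu(\Lambda)\ge n\}.$$
Note that $\Lambda_n\ge\Lambda_2=w_1$ for $n\ge2$. We write $\ell_n(r)$ for $\Lambda_n$ in dimension $r$ with all weights equal to one. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only.

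### 2.2 Reflection

Draw $x\sim\gamma$ and, independently, $R$ from the chi distribution with three degrees of freedom. Let $x^\pm$ be $x$ with its $i$-th coordinate replaced by $\pm R$, and put
$$D_i=\frac{f(x^+)-f(x^-)}{2R}.$$
The *reflection estimator* on a set $B$ draws $i\in B$ with probability $p_i\propto1/w_i$ and returns $D_i\mathbf e_i/p_i$. It combines a variant of the coupled measure-valued derivative (see [21]) with importance sampling of coordinates, as in [10].

### 2.3 Regression

We use the following published result.

**Sampling theorem** ([16, Theorem 1]). *There are universal constants $C_0\in\mathbb N$ and $K_0$ with the following property. For any measure $\mu$ and any finite-dimensional $\mathcal V\subset L^2(\mu)$, there is a random sample of at most $C_0\dim\mathcal V$ points and a reconstruction map such that, for every $f\in L^2(\mu)$, the element $\tilde h\in\mathcal V$ reconstructed from the sampled values satisfies*
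$$\mathbb E\|f-\tilde h\|_{L^2(\mu)}^2\le K_0\min_{h\in\mathcal V}\|f-h\|_{L^2(\mu)}^2.$$

Set $n_0=8C_0$.

### 2.4 The Algorithm

> **Algorithm 1**
>
> **Input:** weights $w$, budget $n\ge n_0$, disjoint index sets $A$ and $B$.
>
> 1. Let $M=\lfloor n/n_0\rfloor$. Take the weight function $\omega$ and the space $\mathcal V$ of Lemma 6.3. If $|A|\le M$, enlarge $\mathcal V$ by the functions $x_i$, $i\in A$.
> 2. Fit $\tilde h\in\mathcal V$ by the sampling theorem with $d\mu=\omega\,d\gamma$.
> 3. Draw $\lfloor n/4\rfloor$ independent points from the probability measure $\rho\,d\gamma$, where $\rho(x)\propto\|x_A\|^2/\omega(x)$. Let $\widehat m_A$ be $m(\tilde h)_A$ plus the average of $(f-\tilde h)(x)\,x_A/\rho(x)$ over these points.
> 4. Let $\widehat m_B$ be the average of $\lfloor n/4\rfloor$ independent reflection estimators on $B$.
>
> **Output:** $\widehat m=\widehat m_A+\widehat m_B$, where an empty set contributes zero.

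Steps 2, 3 and 4 use at most $n/4$, $n/4$ and $n/2$ queries. No query point depends on an observed value.

## 3 Theoretical Results

We make one assumption. All proofs are in the Appendix.

**Assumption 1.** The function $f$ is Borel, and $f$ and its weak partial derivatives lie in $L^2(\gamma)$.

Every Lipschitz $F$ satisfies it for every $\sigma$. Under it, $m(f)=\mathbb E_\gamma\nabla f$. Define the energies
$$s_i=\mathbb E_\gamma(\partial_if)^2,\qquad \mathcal E_w(f)=\sum_iw_is_i.$$
The $s_i$ are the diagonal entries of the active subspace matrix $\mathbb E[\nabla F\nabla F^\top]$ of [2], taken under $\mathcal N(\theta,\sigma^2\mathbf I_d)$. From now on, $s_{\rm act}$ and $s_\perp$ are the sums of the $s_i$ over the two subspaces. If $F$ is Lipschitz and $C^1$, they converge to the quantities in (1) as $\sigma\to0$.

An *$n$-query estimator* is any measurable randomized procedure that evaluates $f$ at no more than $n$ points, chosen adaptively anywhere in $\mathbb R^d$, and returns a vector $\widehat m$. Define
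$$\mathrm{MSE}_n(w)=\inf_{\widehat m}\ \sup_{\mathcal E_w(f)\le1}\mathbb E\|\widehat m-m(f)\|^2.$$
Define $\mathrm{Var}_n(w)$ in the same way, restricting the infimum to estimators that are unbiased on this class.

### 3.1 Two queries

**Theorem 3.1.** *Let $P=\sum_i1/w_i$.*

1. *The reflection estimator on all coordinates is unbiased and satisfies $\mathbb E\|\widehat m\|^2\le P\,\mathcal E_w(f)$.*
2. *No unbiased two-query estimator satisfies this inequality for all $f$ with a coefficient smaller than $P$.*

Take $w_i=d_{\rm act}/p$ on the active subspace and $w_i=d_\perp/(1-p)$ on its complement, so that $P=1$. Optimizing $p$ gives the variance bound
$$\Big(\sqrt{d_{\rm act}s_{\rm act}}+\sqrt{d_\perp s_\perp}\Big)^2-\|\nabla F_\sigma(\theta)\|^2.$$
This is (1) with each dimension factor lowered by two, with no error term and no restriction on $\sigma$.

### 3.2 The optimal error for every budget

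Averaging reflection estimators gives the coefficient $\frac1n\sum_i1/w_i$, up to a constant. Our main result says by how much this can be improved.

**Theorem 3.2.** *For all $d\ge1$, all $n\ge2$ and all weights $w$:*

1. *The minimax variance is*
$$\mathrm{Var}_n(w)\asymp\frac1n\sum_{i=1}^d\frac1{w_i+\Lambda_n}.$$
2. *The minimax mean squared error is*
$$\mathrm{MSE}_n(w)\asymp\max_{1\le r\le d}\ \min\Big\{\frac1{w_r},\ \frac1n\sum_{i=1}^r\frac1{w_i+\Lambda_n}\Big\}.$$

*The estimator attaining part 1 is unbiased for every $f$ satisfying Assumption 1, and its variance is at most a universal constant times $\mathcal E_w(f)$ times the right-hand side.*

For $n\ge n_0$ that estimator is Algorithm 1 with $A=\{i:w_i\le\Lambda_n\}$ and $B$ the complement of $A$. The budget therefore determines which directions to treat as active. The theorem also shows that adaptive queries gain at most a constant factor in the worst case.

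### 3.3 Two subspaces without tuning

ASEBO spends extra queries on a bandit procedure that learns $p$. Up to constants, the optimal variance can be reached without this step.

**Corollary 3.3.** *Let $1\le d_{\rm act}\le d_\perp$ and $n\ge2$.*

1. *There is an unbiased $n$-query estimator, depending only on the subspace and on $n$, with*
$$\mathbb E\|\widehat m-m(f)\|^2\lesssim\frac1n\Big(\frac{d_{\rm act}\,s_{\rm act}}{\ell_n(d_{\rm act})}+d_\perp s_\perp\Big). \tag{2}$$
2. *If $n\ge n_0d_{\rm act}$, then $s_{\rm act}$ in (2) can be replaced by $s_{\rm act}-\|m(f)_{\rm act}\|^2$.*
3. *Let $n\le2d$ and $S_{\rm act},S_\perp>0$. On the class $\{s_{\rm act}\le S_{\rm act},\ s_\perp\le S_\perp\}$, every unbiased $n$-query estimator has worst-case variance at least a universal constant times the right-hand side of (2) at $(S_{\rm act},S_\perp)$. This holds even if it knows both bounds.*

## 4 Examples

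Kühn, Mayer and Ullrich [17, Theorem 1.1 with $s=1$, $p=2$] give the order of $\ell_n(r)$. With $r=d_{\rm act}$, $n\ge2$ and logarithms to base two, it yields the following.

| Budget | Order of $\ell_n(r)$ | Order of the active term in (2) |
|---|---|---|
| $n\le r$ | $1$ | $r\,s_{\rm act}/n$ |
| $r\le n\le2^r$ | $\dfrac{\log n}{\log(1+r/\log n)}$ | $\dfrac{r\,s_{\rm act}\log(1+r/\log n)}{n\log n}$ |
| $n\ge2^r$ | $r\,n^{2/r}$ | $s_{\rm act}\,n^{-1-2/r}$ |

In comparison, $2\Delta/n$ is at least $2(r\,s_{\rm act}+d_\perp s_\perp)/n$ at every budget. In the last row the gain is of order $r\,n^{2/r}$ when $s_\perp$ is small enough. In the smooth regime of [1], part 2 of Corollary 3.3 gives more: once $n\ge n_0r$, the active term tends to zero with $\sigma$.

With equal weights, Theorem 3.2 gives variance $O\big(dL^2/(n\,\ell_n(d))\big)$ for every $L$-Lipschitz function. This order is optimal on the larger class $\{\mathbb E_\gamma\|\nabla f\|^2\le L^2\}$. We do not claim the lower bound for a prescribed Lipschitz constant.

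## 5 Conclusion

We found the minimax variance and mean squared error of ES gradient estimation under a weighted energy bound, for every dimension and budget. As in [1, Theorem 3.2], the basis is given and evaluations are noiseless. The results concern query complexity: the constants in Theorem 3.2 are large, and we make no claim about running time or empirical performance.

# APPENDIX: Beyond Two-Point Sensing

## 6 Theoretical Results

Throughout, $\varphi$ and $\Phi$ are the standard normal density and distribution function. The *transcript* $T$ of an estimator consists of its internal randomness, its query points and the answers. We may assume that it uses its whole budget.

The lower bounds use a standard fact. Suppose $f$ depends linearly on a finite-dimensional Gaussian vector. Then, given $T$, that vector is Gaussian, with the covariance it would have if the realized query points had been fixed in advance. This follows by induction on the queries: given the past, the next point is fixed and its answer is one linear observation.

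### 6.1 Reflection estimators, their bias and their variance

**Lemma 6.1.** *The reflection estimator on $B$ has mean $m(f)_B$ and second moment at most $\big(\sum_{i\in B}1/w_i\big)\sum_{i\in B}w_is_i$.*

*Proof.* The function $f$ agrees almost everywhere with one that is locally absolutely continuous on almost every line parallel to $\mathbf e_i$. The points $x^\pm$ have densities. Hence, almost surely, $D_i$ is the average of $\partial_if$ over the segment $[x^-,x^+]$.

The density of $R$ is $2u^2\varphi(u)$ for $u>0$. A uniform point of $[-R,R]$ therefore has density $\int_{|t|}^\infty u\varphi(u)\,du=\varphi(t)$, so a uniform point of the segment has law $\gamma$. Thus $\mathbb ED_i=m(f)_i$, and $\mathbb ED_i^2\le s_i$ by Jensen's inequality. The estimator has mean $m(f)_B$ and second moment at most $\sum_{i\in B}s_i/p_i$. ∎

**Proof of Theorem 3.1.** Part 1 is Lemma 6.1. For part 2, suppose the inequality holds with coefficient $\kappa$. Take
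$$f(x)=c+\sum_i\zeta_ix_i/w_i,$$
with independent $\zeta\sim\mathcal N(0,\mathbf I_d)$ and $c\sim\mathcal N(0,t)$. Then $\mathbb E\,\mathcal E_w(f)=\mathbb E\langle m(f),\zeta\rangle=P$.

Each query subtracts a positive semidefinite matrix of rank at most one from the conditional covariance of $\zeta$. That covariance stays between $0$ and $\mathbf I_d$, so its trace drops by at most one. The first query $x^1$ lowers it by exactly $b/(b+t)$, where $b=\sum_i(x_i^1/w_i)^2$. The law of $x^1$ does not depend on $t$. By dominated convergence, $\bar\zeta=\mathbb E[\zeta\mid T]$ satisfies $\mathbb E\|\bar\zeta\|^2\le1+o(1)$ as $t\to\infty$.

Unbiasedness and the Cauchy–Schwarz inequality give
$$P=\mathbb E\langle\widehat m,\zeta\rangle=\mathbb E\langle\widehat m,\bar\zeta\rangle\le\sqrt{\kappa P(1+o(1))}.$$
Hence $\kappa\ge P$. ∎

### 6.2 Variance reduction via regression

We first record how the lattice count grows. We then build the regression space and bound the variance of Algorithm 1.

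**Lemma 6.2.** *Let $q\ge1$ be an integer.*

1. *If $w_1+\dots+w_k\le\Lambda$, then $\nu(4q^2\Lambda)\ge q^k\nu(\Lambda)$.*
2. *If $n\ge2$, then $\Lambda_{qn}\le4q^2\Lambda_n$.*
3. *If $w_1\le\Lambda'\le\Lambda$, then $\nu(\Lambda')\le4\sqrt{\Lambda'/\Lambda}\;\nu(\Lambda)$.*

*Proof.* Let $b$ range over $\{0,\dots,q-1\}^k\times\{0\}^{d-k}$. The map $(a,b)\mapsto qa+b$ is injective, and $\|a\|_w\le\sqrt\Lambda$ implies $\|qa+b\|_w\le2q\sqrt\Lambda$. This proves part 1, and its case $k=1$ gives part 2.

For part 3, let $t=\sqrt{\Lambda/\Lambda'}$. The claim is trivial if $t\le4$. Otherwise apply part 1 to $\Lambda'$ with $k=1$ and $q=\lfloor t/2\rfloor\ge t/4$. ∎

**Lemma 6.3.** *For every integer $M\ge1$ there are a function $\omega:\mathbb R^d\to(0,1]$ and a space $\mathcal V\subset L^2(\gamma)$ of dimension at most $M$ such that $\mathbb E_\gamma[x_i^2/\omega]\le3$ for all $i$, and every $f$ satisfying Assumption 1 obeys*
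$$\min_{h\in\mathcal V}\mathbb E_\gamma[\omega(f-h)^2]\le10^5\,\frac{\mathcal E_w(f)}{\Lambda_{M+1}}.$$

*Proof.* Put $\Lambda=\Lambda_{M+1}/(5\cdot10^4)$. The Gaussian Poincaré inequality gives
$$\mathrm{Var}_\gamma f\le\mathcal E_w(f)/w_1. \tag{3}$$
If $\Lambda<w_1$, take $\omega=1$ and let $\mathcal V$ be the constants. Otherwise let $k\in\{1,\dots,d\}$ be the largest index with $w_1+\dots+w_k\le\Lambda$.

**The weight.** For $z\in\mathbb Z^k$, define a cell and the value of $\omega$ on it by
$$Q_z=\big(z+[-\tfrac12,\tfrac12)^k\big)\times\mathbb R^{d-k},\qquad\omega_z=\min\{1,\,6^ke^{-\|z\|_1}\}.$$
Then $1/\omega(x)\le1+\prod_{j\le k}\big(e^{|x_j|+1/2}/6\big)$. For a standard normal $t$, we have $\mathbb Ee^{|t|+1/2}\le2e<6$ and $\mathbb E[t^2e^{|t|+1/2}]\le4e<12$. Hence $\mathbb E_\gamma[x_i^2/\omega]\le3$. Also,
$$\sum_z\sqrt{\omega_z}\le\Big(\sqrt6\sum_{j\in\mathbb Z}e^{-|j|/2}\Big)^k\le11^k. \tag{4}$$

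**A basis on each cell.** On an interval of length one, consider the problem $-h''+th'=\lambda h$ with Neumann boundary conditions. Its eigenfunctions $h_0,h_1,\dots$ form an orthonormal basis for the Gaussian measure conditioned on that interval. The eigenvalues are $0=\lambda_0<\lambda_1<\cdots$.

For $j\ge1$, the nonzero function $u=h_j'e^{-t^2/4}$ vanishes at both endpoints and satisfies
$$-u''+(t^2/4+1/2)u=\lambda_ju.$$
So $\lambda_1,\dots,\lambda_j$ are distinct Dirichlet eigenvalues of an operator with positive potential. The min–max principle gives $\lambda_j\ge\pi^2j^2\ge j^2$. On the whole line we use the Hermite basis, whose eigenvalues are $0,1,2,\dots$.

Let $\gamma_z$ be $\gamma$ conditioned on $Q_z$, and let $(h_{z,a})_{a\in\mathbb N_0^d}$ be the tensor product basis of $L^2(\gamma_z)$. Apply the one-dimensional spectral expansion in each coordinate and Parseval's identity in the others. This gives
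$$\sum_a\lambda(a)\langle f,h_{z,a}\rangle_{\gamma_z}^2\le\int\sum_iw_i(\partial_if)^2\,d\gamma_z,\qquad\lambda(a):=\sum_{i\le k}w_ia_i^2+\sum_{i>k}w_ia_i. \tag{5}$$

**The space and its error.** Call a cell *resolved* if $\omega_z\Lambda\ge w_1$, and let $U$ be the union of the other cells. Let $\mathcal V$ be spanned by $\mathbf 1_U$ and by the functions $h_{z,a}\mathbf 1_{Q_z}$ with $Q_z$ resolved and $\lambda(a)\le\omega_z\Lambda$.

Choose $h\in\mathcal V$ to equal $\mathbb E_\gamma f$ on $U$, and to be the orthogonal projection of $f$ on each resolved cell. By (5), a resolved cell satisfies
$$\omega_z\int_{Q_z}(f-h)^2\,d\gamma\le\frac1\Lambda\int_{Q_z}\sum_iw_i(\partial_if)^2\,d\gamma.$$
On $U$ we have $\omega<w_1/\Lambda$, so by (3) this set contributes at most $\mathcal E_w(f)/\Lambda$. The total error is at most $2\mathcal E_w(f)/\Lambda$, as claimed.

**The dimension.** Fix a resolved cell and an index $a$ with $\lambda(a)\le\omega_z\Lambda$. By the maximality of $k$, every $i>k$ has $w_i>\Lambda/(k+1)$. Therefore $\sum_{i>k}a_i\le k$.

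Obtain $\bar a$ from $a$ by replacing $a_i$ with $\min(a_i,1)$ for all $i>k$. Then $\|\bar a\|_w^2\le\omega_z\Lambda$. There are $\binom kj$ sequences of $j$ positive integers with sum at most $k$, so each $\bar a$ arises from at most $2^k$ indices $a$. By Lemma 6.2(3), the cell contributes at most
$$2^k\nu(\omega_z\Lambda)\le4\cdot2^k\sqrt{\omega_z}\,\nu(\Lambda)$$
functions. Using (4), and then Lemma 6.2(1) with $q=100$,
$$\dim\mathcal V\le1+4\cdot22^k\nu(\Lambda)\le100^k\nu(\Lambda)\le\nu(4\cdot10^4\Lambda)\le M.$$
The last step holds because $4\cdot10^4\Lambda<\Lambda_{M+1}$. ∎

**Lemma 6.4.** *Let $f^\circ=f-\langle m(f)_A,x\rangle$ if $|A|\le M$, and $f^\circ=f$ otherwise. The output of Algorithm 1 has mean $m(f)_{A\cup B}$ and variance*
$$\lesssim\frac1n\Big[\frac{|A|}{\Lambda_n}\mathcal E_w(f^\circ)+\Big(\sum_{i\in B}\frac1{w_i}\Big)\sum_{i\in B}w_is_i\Big].$$
*Moreover, $\mathcal E_w(f^\circ)\le\mathcal E_w(f)$.*

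*Proof.* Lemma 6.1 handles $\widehat m_B$. In step 3, $\rho=\|x_A\|^2/(c_A\omega)$ with $c_A=\mathbb E_\gamma[\|x_A\|^2/\omega]\le3|A|$. Given $\tilde h$, each term of the average has mean $m(f)_A-m(\tilde h)_A$ and second moment
$$\mathbb E_\gamma\big[(f-\tilde h)^2\|x_A\|^2/\rho\big]=c_A\,\mathbb E_\gamma[\omega(f-\tilde h)^2].$$
Since $f-f^\circ\in\mathcal V$, the sampling theorem and Lemma 6.3 bound the expectation of this quantity by $3\cdot10^5K_0|A|\,\mathcal E_w(f^\circ)/\Lambda_{M+1}$. Since $n\le n_0(M+1)$, Lemma 6.2(2) gives $\Lambda_n\le4n_0^2\Lambda_{M+1}$. Dividing by $\lfloor n/4\rfloor$ proves the variance bound.

Finally, subtracting the linear term replaces $s_i$ by $s_i-m(f)_i^2$ for $i\in A$ and leaves the other energies unchanged. ∎

**Proof of the upper bounds in Theorem 3.2.** Write $W_r=\sum_{i\le r}1/(w_i+\Lambda_n)$. We claim that the first $r$ coordinates of $m(f)$ have an unbiased estimator with variance $\lesssim\mathcal E_w(f)W_r/n$.

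For $n\ge n_0$, use Lemma 6.4 with $A=\{i\le r:w_i\le\Lambda_n\}$ and $B=\{i\le r:w_i>\Lambda_n\}$. These sets satisfy
$$\frac{|A|}{\Lambda_n}+\sum_{i\in B}\frac1{w_i}\le2W_r.$$
For $2\le n<n_0$, Lemma 6.2(2) gives $\Lambda_n\le4n_0^2w_1$, and one reflection estimator suffices. This proves the claim, and $r=d$ gives part 1.

For part 2, let $r$ be the largest index with $W_r/n\le1/w_r$. The index $1$ always qualifies. Estimate the first $r$ coordinates as above and return zero in the others. If $r<d$, the squared bias is at most $\sum_{i>r}s_i\le\mathcal E_w(f)/w_{r+1}$. By the choice of $r$, the numbers $W_r/n$ and $1/w_{r+1}$ are the terms with indices $r$ and $r+1$ in the stated maximum. ∎

### 6.3 Lower bounds for all estimators

We hide the gradient under an oscillating Gaussian field. Lemma 6.5 shows that the field has small energy and barely changes the target. Lemma 6.6 shows that it limits what $n$ queries can reveal.

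Fix $r\le d$ and set
$$q=2\cdot10^4,\qquad N=qn,\qquad\Lambda=\Lambda_N,\qquad v_i=\frac1{w_i+\Lambda},\qquad W=\sum_{i\le r}v_i.$$
By Lemma 6.2(2), $W\asymp W_r$. Choose a set $\mathcal A\subset\mathbb Z^d$ of exactly $N$ points with $\|a\|_w^2\le\Lambda$. The functions
$$\chi_a(x)=\exp\Big(2\pi\mathrm i\sum_ja_j\Phi(x_j)\Big),\qquad a\in\mathbb Z^d,$$
have modulus one and are orthonormal in $L^2(\gamma)$. With independent standard normal $g_{ab},g'_{ab}$, define
$$\xi(x)=\frac1N\sum_{a,b\in\mathcal A}\big(g_{ab}\operatorname{Re}\chi_{a-b}(x)+g'_{ab}\operatorname{Im}\chi_{a-b}(x)\big).$$
In terms of the unit vectors $u(x)=N^{-1/2}(\chi_a(x))_{a\in\mathcal A}$, its covariance is
$$\mathbb E[\xi(x)\xi(y)]=|u(x)^*u(y)|^2. \tag{6}$$

Let $\xi_1,\dots,\xi_r$ be copies of $\xi$ and let $\mu_i\sim\mathcal N(0,\tau_i)$ for $i\le r$, all independent. The variances $\tau_i>0$ are chosen later. With $\psi(t)=\sqrt e\,\sin t$, put
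$$Z(x)=\sum_{i\le r}v_i\psi(x_i)\xi_i(x),\qquad f(x)=\sum_{i\le r}\mu_i\psi(x_i)+Z(x).$$
Every realization of $f$ is smooth and Lipschitz. It suffices to bound the error in the first $r$ coordinates, so below $m$ and $\widehat m$ denote those coordinates only. Since $\mathbb E\psi'(t)=1$ for standard normal $t$,
$$m(f)=\mu+\eta,\qquad\eta:=m(Z).$$

**Lemma 6.5.** *We have $\mathbb E\,\mathcal E_w(f)\le35W+3\sum_{i\le r}w_i\tau_i$ and $\mathbb E\|\eta\|^2\le11W^2/N$.*

*Proof.* At every point, $\mathbb E\xi^2=1$ and hence $\mathbb E[\xi\,\partial_j\xi]=0$. Since $\varphi^2\le1/(2\pi)$,
$$\sum_jw_j\mathbb E(\partial_j\xi)^2\le\frac{2\pi}{N^2}\sum_{a,b\in\mathcal A}\|a-b\|_w^2\le\frac{4\pi}N\sum_{a\in\mathcal A}\|a\|_w^2\le4\pi\Lambda.$$
Both $\psi^2$ and $(\psi')^2$ are at most $e$. Therefore
$$\mathbb E\,\mathcal E_w(Z)\le e\sum_{i\le r}v_i^2(w_i+4\pi\Lambda)\le4\pi eW\le35W.$$
The terms with $\mu_i$ are centered and independent of $Z$, and they add at most $e\sum_iw_i\tau_i$.

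For the second claim, write
$$\mathbb E\|\eta\|^2=\sum_{i,l\le r}\frac{v_i^2}{N^2}\sum_{a,b\in\mathcal A}\big|\mathbb E_\gamma[x_l\psi(x_i)\chi_{a-b}(x)]\big|^2.$$
If $l\ne i$ and $w_l>\Lambda$, then $a_l=b_l=0$ and the integral vanishes. For the other pairs, Bessel's inequality in $a$ bounds the sum over $a,b$ by $eN$.

Let $r_0=\#\{l\le r:w_l\le\Lambda\}$. Then $1\le r_0\le2\Lambda W$ and $\sum_{i\le r}v_i^2\le W/\Lambda$. Hence
$$\mathbb E\|\eta\|^2\le\frac{e(r_0+1)}N\sum_{i\le r}v_i^2\le\frac{4eW^2}N\le\frac{11W^2}N.\qquad∎$$

**Lemma 6.6.** *Let $\zeta_i=v_i\mu_i/\tau_i$. For every $n$-query estimator, almost surely,*
$$\operatorname{tr}\operatorname{Cov}(\zeta)-\operatorname{tr}\operatorname{Cov}(\zeta\mid T)\le n.$$
*In particular, $\bar\zeta=\mathbb E[\zeta\mid T]$ satisfies $\mathbb E\|\bar\zeta\|^2\le n$.*

*Proof.* By the fact at the start of this section, it suffices to treat fixed points $x^1,\dots,x^n$. Put
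$$y_j=f(x^j),\qquad u_j=u(x^j),\qquad b_j=\mathbb E[y_j\zeta]=\big(v_i\psi(x_i^j)\big)_{i\le r}.$$
By joint Gaussianity, $\bar\zeta=\sum_jy_j\beta_j$ for some fixed $\beta_j\in\mathbb R^r$. The drop in trace is
$$J=\mathbb E\|\bar\zeta\|^2=\mathbb E\langle\bar\zeta,\zeta\rangle=\sum_j\langle\beta_j,b_j\rangle.$$
Consider the matrix
$$\mathbf X=\sum_{j=1}^n(\beta_j\otimes u_j)(b_j\otimes u_j)^*.$$
It has rank at most $n$ and trace $J$.

By (6), the covariance matrix of $y$ is the sum of $\big(\langle b_j,b_k\rangle|u_j^*u_k|^2\big)_{jk}$ and a positive semidefinite matrix coming from $\mu$. The Gram matrix of the $\beta_j$ is also positive semidefinite. Therefore
$$J=\sum_{j,k}\langle\beta_j,\beta_k\rangle\,\mathbb E[y_jy_k]\ge\sum_{j,k}\langle\beta_j,\beta_k\rangle\langle b_j,b_k\rangle|u_j^*u_k|^2=\|\mathbf X\|_F^2.$$
It follows that $J^2=|\operatorname{tr}\mathbf X|^2\le\operatorname{rank}(\mathbf X)\|\mathbf X\|_F^2\le nJ$, so $J\le n$. The last claim follows from the law of total variance. ∎

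Rescaling $f$ shows that the minimax errors on $\{\mathcal E_w\le H\}$ are $H$ times those on $\{\mathcal E_w\le1\}$. We use this in both proofs below.

**Proof of the lower bound in Theorem 3.2(1).** Take $r=d$ and $\tau_i=v_i^2/N$. Then $\zeta\sim\mathcal N(0,N\mathbf I_d)$. The variable $\langle\mu,\zeta\rangle=\sum_iv_i\mu_i^2/\tau_i$ has mean $W$ and second moment at most $3W^2$. Since $\eta$ is centered and independent of $\mu$, Lemma 6.5 gives
$$\mathbb E\,\mathcal E_w(f)\le38W,\qquad\mathbb E\|m(f)\|^2\le\frac{12W^2}N,$$
$$\mathbb E\langle m(f),\zeta\rangle=W,\qquad\mathbb E\langle m(f),\zeta\rangle^2\le14W^2.$$

Let $I$ be the indicator of $\{\mathcal E_w(f)\le38qW\}$, so that $\mathbb P(I=0)\le1/q$. Consider an estimator that is unbiased on this class, with variance at most $V<\infty$ there. Conditioning on the Gaussian coefficients gives $\mathbb E[I\|\widehat m\|^2]\le V+12W^2/N$, and also
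$$\mathbb E[I\langle\widehat m,\zeta\rangle]=\mathbb E[I\langle m(f),\zeta\rangle]\ge W-W\sqrt{14/q}\ge W/2. \tag{7}$$

We now bound the left side of (7) from above. Put $\alpha=\mathbb E[I\mid T]$. Then
$$\mathbb E[I\zeta\mid T]=\alpha\bar\zeta+\mathbb E[(I-\alpha)(\zeta-\bar\zeta)\mid T].$$
We have $\operatorname{Cov}(\zeta\mid T)\preceq N\mathbf I_d$. Testing against unit vectors and using Cauchy–Schwarz, the last term has norm at most $\sqrt{N\alpha(1-\alpha)}$. Thus
$$\|\mathbb E[I\zeta\mid T]\|\le\sqrt\alpha\,\Big(\|\bar\zeta\|+\sqrt{N(1-\alpha)}\Big).$$
The output $\widehat m$ is a function of $T$, so $\mathbb E[\alpha\|\widehat m\|^2]=\mathbb E[I\|\widehat m\|^2]$. By (7), Cauchy–Schwarz and Lemma 6.6,
$$\frac W2\le\sqrt{\mathbb E[\alpha\|\widehat m\|^2]}\,\Big(\sqrt n+\sqrt{N/q}\Big)\le2\sqrt n\,\sqrt{V+\frac{12W^2}{qn}}.$$
Hence $V\ge W^2/(32n)$. Rescaling gives $\mathrm{Var}_n(w)\ge W/(1216\,qn)\gtrsim W_d/n$. ∎

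**Proof of the lower bound in Theorem 3.2(2).** Fix any $r$. Take $\tau_i=cv_i$ with $c=W/(2n)$, so that $\zeta=\mu/c$. By Lemma 6.6, almost surely,
$$\operatorname{tr}\operatorname{Cov}(\mu\mid T)\ge cW-c^2n=\frac{W^2}{4n}.$$

Given $T$, the vector $Y=\widehat m-\mu$ is Gaussian. Any Gaussian vector, centered or not, satisfies $\mathbb E\|Y\|^4\le3(\mathbb E\|Y\|^2)^2$: this holds for each coordinate and extends by Minkowski's inequality. The Paley–Zygmund inequality, applied given $T$, yields
$$\mathbb P\Big(\|\widehat m-\mu\|^2\ge\frac{W^2}{8n}\Big)\ge\frac1{12}.$$

Let $H=35W+3cw_rW$. By Lemma 6.5 and Markov's inequality,
$$\mathbb P\big(\mathcal E_w(f)>48H\big)\le\frac1{48},\qquad\mathbb P\Big(\|\eta\|^2>\frac{W^2}{32n}\Big)\le\frac{352}q<\frac1{48}.$$
So with probability at least $1/24$ we have both $\mathcal E_w(f)\le48H$ and
$$\|\widehat m-m(f)\|\ge\frac W{\sqrt{8n}}-\frac W{\sqrt{32n}}=\frac W{\sqrt{32n}}.$$
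Rescaling gives
$$\mathrm{MSE}_n(w)\ge\frac{W^2}{48H\cdot768\,n}\gtrsim\frac{W/n}{1+w_rW/n}\gtrsim\min\Big\{\frac1{w_r},\frac{W_r}n\Big\}.$$
Maximizing over $r$ completes the proof of Theorem 3.2. ∎

### 6.4 Two subspaces

**Proof of Corollary 3.3.** Put $\ell=\ell_n(d_{\rm act})\ge1$. Give weight $1$ to the active coordinates and weight $\ell$ to the others. A lattice point with $\|a\|_w^2<\ell$ is supported on the active coordinates, so $\Lambda_n=\ell$.

For $n\ge n_0$, run Algorithm 1 with $A$ the active coordinates and $B$ the others. By Lemma 6.4, the variance is
$$\lesssim\frac1n\Big[\frac{d_{\rm act}}\ell(s_{\rm act}+\ell s_\perp)+d_\perp s_\perp\Big].$$
This gives (2), because $d_{\rm act}\le d_\perp$. For $n<n_0$ we have $\ell\le4n_0^2$, and Theorem 3.1 with $p=1/2$ gives (2). If $n\ge n_0d_{\rm act}$, then $|A|\le M$, and the energy of $f^\circ$ in Lemma 6.4 gives part 2.

For part 3, give the two subspaces weights $1/S_{\rm act}$ and $1/S_\perp$, reordering coordinates if necessary. The class $\{\mathcal E_w\le1\}$ is contained in the prescribed class. Counting lattice points within one subspace shows that $\Lambda_n\le\ell_n(d_j)/S_j$ for each $j\in\{\mathrm{act},\perp\}$. Theorem 3.2(1) therefore bounds the worst-case variance from below by a universal constant times
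$$\frac1n\Big(\frac{d_{\rm act}S_{\rm act}}{\ell_n(d_{\rm act})}+\frac{d_\perp S_\perp}{\ell_n(d_\perp)}\Big).$$
If $n\le2d\le4d_\perp$, the lattice points $\pm\mathbf e_i,\pm2\mathbf e_i$ show that $\ell_n(d_\perp)\le4$. This proves part 3. ∎
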